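\documentclass[12pt]{iopart}

\usepackage{amstext}
\usepackage{cite}
\usepackage{hyperref}

\newcommand\dd{\mathrm{d}}
\newcommand\la{\lambda}
\newcommand\hi{{\bullet}}
\newcommand\lo{{\circ}}
\newcommand\dL{\partial_{\rm L}}
\newcommand\dR{\partial_{\rm R}}
\newcommand\corr[1]{\langle #1 \rangle}
\newcommand\Pserv{P_{\rm serv}}
\newcommand\Pjam{P_{\rm jam}}
\newcommand\Prob{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Shock measures in an unbounded priority queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exact solution, due to de Gier and Finn, of the prioritising exclusion process in
its unbounded phase, where customers arrive faster than they are served. On a family of product shock measures,
the rate equations at the service end reduce to those of an $M/M/1$ queue. The stationary state, the density
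profile and the jamming transition are then read off from a geometric distribution, and the same two-site
identity fixes the density at the arrival end. In a separate argument we show that, in this phase, the local
distributions at both ends converge from every finite initial queue. The original derivation assumed that these
limits exist.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we study the prioritising exclusion process (PEP) of de Gier and Finn \cite{dGF14}: a single
server queue in which a high priority customer standing directly behind a low priority customer changes places
with them at a fixed rate. It is a stochastic relative of the accumulating priority queue
\cite{Kleinrock64,StanfordTZ14}. It is also a totally asymmetric exclusion process, on a lattice that grows at
one end and is consumed at the other. The main result of \cite{dGF14} is the exact local stationary state in the
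\textit{unbounded} phase, where arrivals outpace service.

That result was obtained from domain wall theory \cite{KolomeiskySKS98}, with an ansatz indexed by the length of
the jam of high priority customers at the server. The ansatz is checked separately for a jam of positive length,
for no jam, and at the arrival end. The first two checks give a recurrence with a non-local term, because serving
a low priority customer can uncover a jam of any length. The recurrence is then reduced by induction, solved,
normalised, and summed to give the density.

Our proof rests on one change: we do not require the block of high priority customers to be followed by a low
priority one. The length of the block is then simply an $M/M/1$ queue. There is no non-local term and no
induction, the density needs no summation over jam lengths, and one identity serves for both ends of the lattice.

The states we use are Bernoulli shock measures. Belitsky and Sch\"utz \cite{BelitskyS02} showed that suitable
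shock measures of the exclusion process evolve as random walks. This was extended to open boundaries by Krebs,
Jafarpour and Sch\"utz \cite{KrebsJS03}, and developed further in \cite{Schuetz22,Balazs26}. Our shock is the
totally asymmetric case with density one on the right, and its jump rate also reflects the output theorem of
Burke \cite{Burke56} and the Poisson motion of a tagged particle \cite{Spitzer70}. The cancellation between
neighbouring bonds is standard \cite{KrebsJS03}, and is used in \cite{dGF14} too. What we add is the observation
that the boundary rules of the PEP fit these measures exactly.

Section~\ref{sec:unbounded} is the complete proof of the result of \cite{dGF14}. Section~\ref{sec:limit} is not
needed for it. There we go further, and prove that a finite queue does converge to the states found. We make no
claims about the bounded phase, for which the results of \cite{dGF14} are mostly approximate.

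\subsection{The model}

A configuration is a finite word in the letters $\hi$ (high priority, $\tau_i = 1$) and $\lo$ (low priority,
$\tau_i = 0$), with the server on the right. The letters $\hi$ and $\lo$ are appended on the left with rates
$\la_1$ and $\la_2$. Each adjacent pair $\hi\lo$ becomes $\lo\hi$ with rate $p$, and the rightmost letter is
removed with rate $\mu$. Throughout, these four rates are positive and $\la = \la_1 + \la_2 > \mu$.

We write a distribution on words as a linear combination of words, so that concatenation gives product measures.
Let $H$ be the overtaking generator: it acts on each pair of adjacent letters by
$\hi\lo \mapsto p(\lo\hi - \hi\lo)$, sends the other three pairs to zero, and sums over the pairs. Let $\dL$ and
$\dR$ be the linear maps that delete the leftmost and the rightmost letter.

\subsection{Reference frames}

As in \cite{SugdenE07,dGF14}, an infinitely long queue is observed from one of its ends. A \textit{state} is a
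distribution on semi-infinite words, and $P_m$ is its marginal on the $m \ge 1$ sites nearest the chosen end.
These sites can exchange customers only among themselves and with site $m+1$. In the \textit{service frame} the
rate equations are therefore
\begin{equation}
    \frac{\dd P_m}{\dd t} = \dL H P_{m+1} + \mu\,(\dR P_{m+1} - P_m),
    \label{eq:serv}
\end{equation}
and in the \textit{arrival frame}, with $P_0$ the empty word $\emptyset$, they are
\begin{equation}
    \frac{\dd P_m}{\dd t} = \dR H P_{m+1} + (\la_1 \hi + \la_2 \lo) P_{m-1} - \la P_m.
    \label{eq:arr}
\end{equation}
Taking the coefficient of a single word gives the rate equations of \cite{dGF14}. A state is \textit{stationary}
if the right hand side vanishes for every $m$.

\subsection{Domain wall theory}

The \textit{jam} is the run of high priority customers at the server. A \textit{domain wall state} of density
$\alpha$ is a service frame state such that, for every finite word $\tau$ with $h$ letters $\hi$ and $l$ letters
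$\lo$,
\begin{equation}
    \Pserv(\tau\lo\hi^k) = \alpha^h (1-\alpha)^l \Pjam(k),
\end{equation}
where $\Pjam$ is a probability distribution on the jam lengths $k \ge 0$. The result to be proved is the
following.

\begin{theorem}[de Gier and Finn]
\label{thm:main}
Let
\begin{equation}
    \alpha = \frac{p + \la - \sqrt{(p-\la)^2 + 4p\la_2}}{2p}, \qquad \rho = \frac{p\alpha}{\mu}.
    \label{eq:alpha}
\end{equation}
Then $0 < \alpha < 1$ and $p\alpha < \la$, and the following hold.
\begin{enumerate}
\item In the arrival frame, $\alpha$ is the unique density in $(0,1)$ whose product state is stationary.
\item In the service frame, a domain wall state of density $\alpha$ is stationary if and only if $\rho < 1$ and
\begin{equation}
    \Pjam(k) = (1-\alpha)(1-\rho) \sum_{j=0}^k \rho^{k-j} \alpha^j.
    \label{eq:Pjam}
\end{equation}
\item In that state, for $i \ge 1$,
\begin{equation}
    \corr{\tau_i} = \alpha + (1-\alpha)\rho^i, \qquad
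    \corr{\tau_{i+1}(1-\tau_i)} = \alpha(1-\alpha)(1-\rho^i),
    \label{eq:profile}
\end{equation}
and $\corr{k} = \alpha/(1-\alpha) + \rho/(1-\rho)$. High and low priority customers are served at rates
$\mu\alpha + p\alpha(1-\alpha)$ and $(1-\alpha)(\mu - p\alpha)$.
\item Started from the product state of density $\alpha$, equation \eref{eq:serv} has a solution which is a
domain wall state at all times. Its jam length tends to infinity in probability if $\rho \ge 1$, and
$\corr{k} \sim (p\alpha - \mu)t$ if $\rho > 1$.
\end{enumerate}
\end{theorem}

In \cite{dGF14} it is assumed that a finite queue has limits in the two frames, and the limits are sought within
the ansatz. The second theorem removes both assumptions.

\begin{theorem}
\label{thm:limit}
Start the PEP, with $\la > \mu$, from any finite word. Fix $m$ and let $t \to \infty$. The distribution of the
$m$ sites at the arrival end converges to the product state of density $\alpha$. The distribution of the $m$
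sites at the service end converges to the state \eref{eq:Pjam} if $\rho < 1$, and to $\hi^m$ if $\rho \ge 1$. If
$\rho > 1$, the jam length divided by $t$ tends to $p\alpha - \mu$, almost surely and in mean.
\end{theorem}

\section{The unbounded phase}
\label{sec:unbounded}

\subsection{Shock measures}

For the moment let $0 < \alpha < 1$ be arbitrary, and let $b = \alpha\hi + (1-\alpha)\lo$ be one random letter.
On two sites,
\[
    H(bb) = p\alpha(1-\alpha)(\lo\hi - \hi\lo) = p\alpha\,(b\hi - \hi b).
\]
A pair whose right letter is $\hi$ contributes nothing to $H$. Summing over pairs, the intermediate positions of
the $\hi$ cancel, and
\begin{equation}
    H(b^m \hi^r) = p\alpha\,(b^{m-1}\hi - \hi b^{m-1})\,\hi^r, \qquad m \ge 1, \quad r \ge 0.
    \label{eq:key}
\end{equation}

Define the shock measures $\nu_r = \cdots bbb\,\hi^r$. In $\nu_r$ the jam has length $r + j$ with probability
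$(1-\alpha)\alpha^j$, and the letters behind the $\lo$ that ends it are independent copies of $b$. So a mixture
$\sum_r q_r \nu_r$ is the domain wall state with
\begin{equation}
    \Pjam(k) = (1-\alpha) \sum_{r=0}^k q_r \alpha^{k-r}.
    \label{eq:conv}
\end{equation}
Every domain wall state has this form if the $q_r$ may be negative: take
$q_r = [\Pjam(r) - \alpha\Pjam(r-1)]/(1-\alpha)$ with $\Pjam(-1) = 0$, which is absolutely summable with total
one.

\subsection{The service frame}

Insert $\nu_r$ in the right hand side of \eref{eq:serv}. For $m > r$, deleting the leftmost letter in
\eref{eq:key} gives
\[
    \dL H (b^{m+1-r}\hi^r) = p\alpha\,(b^{m-r-1}\hi^{r+1} - b^{m-r}\hi^r),
\]
so the overtaking term is the marginal of $p\alpha(\nu_{r+1} - \nu_r)$. For $m \le r$ both are zero. A service
turns $\nu_r$ into $\nu_{r-1}$, and leaves $\nu_0$ as it is. The right hand side is therefore the marginal of
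\begin{equation}
    p\alpha\,(\nu_{r+1} - \nu_r) + \mu\,(\nu_{\max(r-1,0)} - \nu_r).
    \label{eq:mm1}
\end{equation}
In other words, \textit{the index $r$ is an $M/M/1$ queue with arrival rate $p\alpha$ and service rate $\mu$.}

For the state $\sum_r q_r\nu_r$, the terms \eref{eq:mm1} add up to
\[
    \sum_{r \ge 0} (p\alpha q_r - \mu q_{r+1})(\nu_{r+1} - \nu_r).
\]
The event $\tau_i = 0$ receives weight from the term $r = i-1$ alone, so the sum vanishes exactly when
$q_{r+1} = \rho q_r$ for all $r$. Such a sequence can have total one only if $\rho < 1$, and then
$q_r = (1-\rho)\rho^r$. With \eref{eq:conv}, this proves (ii).

Next let $q_r(t)$ be the length distribution of this $M/M/1$ queue, started empty. By \eref{eq:mm1},
\begin{equation}
    \nu(t) = \sum_r q_r(t)\,\nu_r
    \label{eq:timedep}
\end{equation}
solves \eref{eq:serv}, and $\nu(0) = \nu_0$. The length of an $M/M/1$ queue converges in distribution to the
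geometric law if $\rho < 1$, tends to infinity in probability if $\rho \ge 1$, and has mean asymptotic to
$(p\alpha - \mu)t$ if $\rho > 1$ \cite{Asmussen03}. The jam exceeds $r$ by an amount with fixed mean
$\alpha/(1-\alpha)$, so (iv) follows.

\subsection{The arrival frame}

Now insert $P_m = b^m$ in \eref{eq:arr}. Deleting the rightmost letter in \eref{eq:key} gives
$\dR H b^{m+1} = p\alpha(b - \hi)b^{m-1}$. The product state is thus stationary exactly when
\begin{equation}
    \la_1\hi + \la_2\lo = p\alpha\,\hi + (\la - p\alpha)\,b.
    \label{eq:arrivals}
\end{equation}
Both sides have total weight $\la$, so it is enough to match the coefficients of $\lo$:
\begin{equation}
    (1-\alpha)(\la - p\alpha) = \la_2.
    \label{eq:quadratic}
\end{equation}
The quadratic on the left equals $\la > \la_2$ at $\alpha = 0$ and vanishes at $\alpha = 1$. Hence exactly one
root lies in $(0,1)$, the smaller one \eref{eq:alpha}. This proves (i), and \eref{eq:quadratic} also shows that
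$p\alpha < \la$.

\subsection{Density profile and service rates}

In the stationary state $r < i$ with probability $1 - \rho^i$. In that case sites $i$ and $i+1$ hold independent
copies of $b$, and otherwise site $i$ holds $\hi$. This is \eref{eq:profile}. The mean jam length is the mean of
$r$, namely $\rho/(1-\rho)$, plus $\alpha/(1-\alpha)$. The two service rates are $\mu\corr{\tau_1}$ and
$\mu(1 - \corr{\tau_1})$. This proves (iii), and completes the proof of Theorem~\ref{thm:main}.

The phase boundary can be written in terms of the rates. If $p \le \mu$ then $\rho < 1$. If $p > \mu$,
evaluating the quadratic in \eref{eq:quadratic} at $\mu/p$ shows that $\rho < 1$ exactly when
$\la_1 < \mu + \mu(\la - \mu)/p$.

\section{The late time limit}
\label{sec:limit}

We now prove Theorem~\ref{thm:limit}, by comparing the PEP with a queue from which nobody is removed. From here
on $\alpha$ is given by \eref{eq:alpha}.

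\subsection{Uniqueness}
\label{sec:unique}

Take two solutions of \eref{eq:serv}, or two of \eref{eq:arr}, with the same initial state. Let
$\delta_m(t) \le 2$ be the $\ell^1$ distance between their marginals on $m$ sites. With $c = 2(p + \la + \mu)$,
the equations give
\[
    \delta_m(t) \le cm \int_0^t \delta_{m+1}(s)\,\dd s.
\]
Iterating $j$ times, $\delta_m(t) \le 2(ct)^j\, m(m+1)\cdots(m+j-1)/j!$, which tends to zero as $j \to \infty$ if
$t < 1/c$. Repeating the argument on successive intervals, the solutions agree for all time.

Consider also a sequence of finite PEPs whose initial lengths tend to infinity in probability, and whose initial
marginals at the service end converge to those of $\nu_0$. Their marginals satisfy \eref{eq:serv} up to a
constant times the probability that the length is at most $m+1$, which tends to zero. By Fatou's lemma, the
same inequality holds for the upper limits of their distances from $\nu(t)$. So their marginals at any fixed time
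$T$ converge to those of $\nu(T)$.

\subsection{A queue without a server}
\label{sec:free}

Let $S(t)$ count the services up to time $t$, and give the customer at site $i$ from the server the
\textit{position} $S(t) + i$. The initial word $w$, of length $n$, occupies positions $n, \ldots, 1$. The last
customer has position $A(t)$, equal to $n$ plus the number of arrivals. Overtaking is driven, in the usual
graphical construction \cite{Harris78}, by an independent Poisson clock of rate $p$ for each pair of adjacent
positions.

The \textit{free queue} has the same initial word, arrivals and clocks, but no services, and its positions
$x \le 0$ initially hold independent copies of $b$. The \textit{stationary free queue} differs only in that $w$
is drawn from $b^n$. By Theorem~\ref{thm:main}(i) and uniqueness, its state in the arrival frame is
$bbb\cdots$ at every time. The free queue is the stationary one conditioned on an event of positive probability.
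Hence its probabilities are at most a constant $C_w$ times the stationary ones.

Call a low priority customer of the free queue \textit{caught} from the first time $s$ at which their position is
at most $S(s)$. Then
\begin{quote}
the PEP at time $t$ is the word at positions $A(t), \ldots, S(t)+1$ of the free queue, with every caught $\lo$
changed into $\hi$.
\end{quote}
Indeed, low priority customers never pass one another, so those behind an uncaught one are uncaught. Whether a
low priority customer moves depends only on the letter directly behind them. By induction on the transitions, they
move identically in the two systems until they are served, which is when they are caught.

\subsection{The arrival frame and the growing jam}

With probability tending to one, $A(t - \sqrt t) > S(t)$ and at least $m$ low priority customers arrive during
$[t - \sqrt t, t]$. The first of these is then uncaught at time $t$. The part of the queue from this customer to
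the arrival end contains the last $m$ sites, and is determined by the arrivals and clocks alone. It is therefore
the same in the PEP and in the stationary free queue, which proves convergence in the arrival frame.

For the jam we use a count of low priority customers that appears heuristically in \cite{dGF14}, where it is
credited to a referee. Let $X(t)$ be the position of a fixed low priority customer in the free queue. Almost
surely, $\la_2 t + o(t)$ low priority customers stand behind them. By Hoeffding's inequality and the
Borel--Cantelli lemma, along integer times the proportion of $\lo$ among the last $y$ letters tends almost surely
to $1 - \alpha$, uniformly in $y \ge \la_2 t/2$. So by \eref{eq:quadratic},
\[
    \frac{A(t) - X(t)}{t} \to \frac{\la_2}{1-\alpha} = \la - p\alpha.
\]
Thus $X(t)/t \to p\alpha$, and since $X$ is monotone this holds along all times. Also $S(t)/t \to \mu$, as the
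PEP empties only finitely often.

Let $\rho > 1$, and apply this to the first low priority customer of the PEP. Eventually $X(t) > S(t)$, and from
then on nobody else is caught. Now apply it to the first low priority customer who is never caught. The jam length
is eventually $X(t) - S(t) - 1 = (p\alpha - \mu)t + o(t)$. It is at most $A(t)$, and $A(t)/t$ is uniformly
integrable for $t \ge 1$, so the limit holds in mean as well.

\subsection{The service frame}

We may take $S$ to be a Poisson process of rate $\mu$, independent of the free queue. This changes nothing unless
the PEP empties, which from length $n$ has probability $(\mu/\la)^n$. The length tends to infinity almost surely,
so restarting at a late time by the Markov property makes this error as small as we like.

Let $\zeta_t$ be the word at positions $A(t), \ldots, S(t)+1$ of the free queue, and put $L = A(t) - S(t)$.
Counted from the arrival end, site $i$ of $\zeta_t$ holds customer number $L - i + 1$. Let $\xi_t$ be $\zeta_t$
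with the caught customers changed into $\hi$. We must find the limit of $\xi_t$.

\subsubsection{Rare events.}
Although $L$ is correlated with the free queue, it cannot single out rare events. Suppose that $t \ge 1$, and that
the events $E_y$, for integer $y$, depend only on the free queue and have probability at most $\delta \le 1$. The
variance of $L$ is $(\la + \mu)t$, and no value of $S(t)$ has probability above $(\mu t)^{-1/2}$. For $M \ge 1$ there are at most
$3M\sqrt t$ integers within $M\sqrt t$ of the mean of $L$. Chebyshev's inequality, with $M = \delta^{-1/3}$, gives
\begin{equation}
    \Prob(E_L) \le \frac{\la + \mu}{M^2} + 3M\sqrt t\,\frac{\delta}{\sqrt{\mu t}} = C\delta^{2/3},
    \label{eq:rare}
\end{equation}
where $C$ depends only on $\la$ and $\mu$.

\subsubsection{The free queue seen from the server.}
Fix a word $\tau$ of length $m$, with weight $\beta$ in $b^m$. Let $g_y$ indicate that customers
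$y-m+1, \ldots, y$ from the arrival end spell $\tau$, with $g_y = 0$ for $y < m$. Let $\bar g_y$ be the average of
$g_y, \ldots, g_{y-B+1}$. For fixed $j$, the total variation distance between $S(t)$ and $S(t) + j$ tends to zero,
so $\Ex g_L - \Ex\bar g_L \to 0$ for fixed $B$.

In the stationary free queue the $g_y$ are independent at distance $m$ or more. So the events
$E_y = \{y \ge B + m,\ |\bar g_y - \beta| > \epsilon\}$ have probability $O(1/B)$, uniformly in $y$ and $t$, and
the same holds in the free queue. Since $L \to \infty$, \eref{eq:rare} gives
\[
    \limsup_{t \to \infty} |\Ex g_L - \beta| \le \epsilon + O(B^{-2/3}).
\]
Letting $B \to \infty$ and then $\epsilon \to 0$, the marginals of $\zeta_t$ converge to those of $\nu_0$.

\subsubsection{Recent services.}
Let $\xi_t^T$ be obtained from $\zeta_t$ by changing into $\hi$ only those customers whose position was at most
$S(s)$ at some time $s \in [t-T, t]$. By Section~\ref{sec:free}, with probability tending to one this is the PEP
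run for time $T$ from $\zeta_{t-T}$. By Section~\ref{sec:unique}, its marginals converge to those of $\nu(T)$ as
$t \to \infty$.

Every $\hi$ of $\xi_t^T$ is a $\hi$ of $\xi_t$. If $\rho \ge 1$, the marginals of $\nu(T)$ tend to $\hi^m$ as
$T \to \infty$, and we are done. If $\rho < 1$, they tend to those of the state \eref{eq:Pjam}. It then remains to
show, for each $i$, that
\begin{equation}
    \lim_{T \to \infty} \limsup_{t \to \infty} \Prob(\xi_t \text{ and } \xi_t^T \text{ differ at site } i) = 0.
    \label{eq:old}
\end{equation}

\subsubsection{Earlier services.}
Let $N_y(u)$ be the number of times that customer $y$, counted from the arrival end of the free queue at time
$t$, was overtaken during the last $u$ units of time. We first prove an estimate of Burke type \cite{Burke56}. In
the stationary free queue, for $z \ge 1$,
\begin{equation}
    \Ex\left[z^{N_y(u)};\ \text{customer } y \text{ is } \lo\right] \le \rme^{p\alpha(z-1)u}.
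    \label{eq:burke}
\end{equation}
We may assume $u \le t$, since $N_y(u) = N_y(t)$ for larger $u$.

The finite word behind a low priority customer is a Markov chain. It changes by arrivals, by $H$, and by losing
its rightmost letter with rate $p$ when that letter is $\hi$, which is an overtaking of our customer. Let $G$ be
its generator, with the gain term of the last move multiplied by $z$. By \eref{eq:arrivals} and \eref{eq:key},
\[
    G b^m = p\alpha\,(\hi b^m - \hi b^{m-1} + z b^{m-1}) + (\la - p\alpha)\,b^{m+1} - \la b^m,
\]
where the terms containing $b^{m-1}$ are absent for $m = 0$. Put $Q = \sum_{m \ge 0} b^m$. Summing over $m$,
\begin{equation}
    GQ = p\alpha(z-1)\,Q - (\la - p\alpha)\,\emptyset.
    \label{eq:GQ}
\end{equation}

Let $W_s(\tau)$ be the expected number of low priority customers with the word $\tau$ behind them at time
$t-u+s$, each weighted by $z$ for every time they have been overtaken since $t-u$. Then $W_0 = (1-\alpha)Q$, and
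$W$ is the minimal non-negative solution of $\dd W/\dd s = GW + \la_2\emptyset$. The last term accounts for new
arrivals. By \eref{eq:GQ} and \eref{eq:quadratic}, $V_s = (1-\alpha)\rme^{p\alpha(z-1)s}Q$ satisfies
$\dd V/\dd s \ge GV + \la_2\emptyset$ and $V_0 = W_0$. Induction on the number of transitions gives $W \le V$.
Summing over words of length $y-1$ at $s = u$ proves \eref{eq:burke}.

Now choose $\gamma$ with $p\alpha < \gamma < \mu$. If $\xi_t$ and $\xi_t^T$ differ at site $i$, the low priority
customer $y = L - i + 1$ had position at most $S(t-u)$ at time $t-u$, for some $u \in [T,t]$. Therefore
$N_y(u) > S(t) - S(t-u)$, and one of two things happens.

The first is that $S(t) - S(t-u) \le \gamma(u+1)$ for some $u \in [T,t]$. By the strong law of large numbers for
the Poisson process, the probability of this tends to zero as $T \to \infty$, uniformly in $t$.

The second is that $N_y(j) \ge \gamma j$ for the integer $j = \lceil u \rceil \ge T$. For $z$ slightly above one,
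$\kappa = \gamma\ln z - p\alpha(z-1)$ is positive. By \eref{eq:burke} and Markov's inequality, for each fixed $y$
the probability that customer $y$ is $\lo$ and $N_y(j) \ge \gamma j$ for some integer $j \ge T$ is at most
$C_w \sum_{j \ge T} \rme^{-\kappa j}$. This tends to zero as $T \to \infty$, uniformly in $y$ and $t$. By
\eref{eq:rare}, the probability for $y = L - i + 1$ also tends to zero, uniformly in $t$. This proves
\eref{eq:old}, and with it Theorem~\ref{thm:limit}.

\section{Conclusion}

In the unbounded phase of the PEP, the stationary jam is the sum of two independent geometric lengths. One is the
length of an $M/M/1$ queue with rates $p\alpha$ and $\mu$. The other is the run of high priority customers that the
Bernoulli background happens to place next. The non-local domain wall equation of \cite{dGF14} describes their sum,
and the solution is immediate once they are separated. The jamming transition is the stability threshold of this
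$M/M/1$ queue. These states also give the local late time behaviour of every finite initial queue, including at
the critical point $p\alpha = \mu$. The exact solution of the bounded phase, where the arrival end keeps returning
to the jam, is not reached by these arguments.

\end{document}
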